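# Exact Steps Can Make the Sparse Sampling Kaczmarz–Motzkin Method Doubly Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse sampling Kaczmarz–Motzkin method can be run with an exact step, which is a Bregman projection, or with a cheaper inexact step. On noiseless data the exact step is regarded as the faster one. We determine how much slower it can be. We construct consistent systems with $n$ unknowns, $O(n^3)$ normalized rows and a 1-sparse solution on which the greedy method finds the solution in two inexact steps, but keeps a fixed relative error for $2^{2^{n-o(n)}}$ exact steps. A matching upper bound, valid for every matrix and every sample size, shows that the top exponent is sharp. In $\ell^2$ the exact-step method need not converge in norm. A simple cap on the exact step restores a rate independent of the dimension and the conditioning.

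## 1. Introduction

The Kaczmarz method [1] solves a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},$$

by projecting onto one equation at a time. Strohmer and Vershynin [2] proved a linear rate for a random choice of equations. To obtain sparse solutions, Lorenz, Schöpfer, Wenger and Magnor [3, 4] inserted the soft thresholding operator $S_\lambda$ into the iteration:

$$z_{k+1}=z_k-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(z_{k+1}),\qquad z_0=x_0=0. \tag{1.1}$$

Here $a_i$ is the $i$-th row of $A$, normalized to unit length. Schöpfer and Lorenz [5] proved linear convergence for random rows. Yuan, Zhang and Wang [8] combined (1.1) with the sampling Kaczmarz–Motzkin rule [6, 7], which takes the most violated of $\beta$ sampled equations. Their method is called SSKM. Linear rates for other greedy and adaptive Bregman projections appear in [9, 10].

There are two standard choices of $t_k$. The *inexact step* is the residual of the chosen equation. The *exact step* makes $x_{k+1}$ satisfy that equation, and it gives the largest possible decrease of the Bregman distance to the solution. The noiseless theorem of [8] assigns the same rate to both. In the experiments of [8] the exact step wins on noiseless data and loses only under noise, and its speed is also emphasized in [4, 11]. This suggests a question that these results leave open:

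> If SSKM with inexact steps solves a noiseless problem quickly, how long can SSKM with exact steps take?

We show that the answer is doubly exponential in $n$. Table 1 summarizes the results.

**Table 1.** Iteration bounds. The first line is earlier work.

| Step | Sample size | Iterations | Reference |
|---|---|---|---|
| exact or inexact | any $\beta$ | linear rate, depending on singular values of submatrices of $A$ | [5, 8] |
| inexact or capped | $\beta=m$ | polynomial in the accuracy and the size of a dual solution; free of $m,n$ | Theorem 4.1 |
| exact | any $\beta$ | at most $\big(10^8\frac m\beta n^2N^2\varepsilon^{-4}\big)^{2^n}$ for relative accuracy $2\varepsilon$, if $N$ inexact steps give $\varepsilon$ | Theorem 4.2 |
| exact | $\beta=m$ or $m/2$ | at least $2^{2^{n-O(n^{3/4})}}$, although 2 inexact steps give the solution | Theorem 5.1, Corollary 5.5 |

The closest earlier work is in greedy approximation. For $\lambda=0$ and $\beta=m$ the two steps coincide, and (1.1) is the pure greedy algorithm; see [18] for this connection. That algorithm converges in every Hilbert space [12], with a dimension-free rate on the convex hull of the dictionary [13]. Temlyakov [14] extended such rates to smooth convex functions with prescribed steps, and Theorem 4.1 uses his argument. For exact line search in Banach spaces, Ganichev and Kalton [15] proved convergence under a condition that compares the decrease in a step with its length times its initial slope. Our examples exploit the failure of this comparison for soft thresholding. They also contradict a convergence statement for exact line search in [14]; see Corollary 5.6.

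The idea of turning a vector through successive coordinate planes in many small steps comes from the divergence examples of Hundal [16] and of Kopecká and Paszkiewicz [17]. In those examples the order of the projections is prescribed. Here the greedy rule must choose the order by itself, and a few rows must generate a very long trajectory.

Section 2 collects notation and Section 3 describes the method. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic notions

We write $\|\cdot\|$ for the Euclidean norm. For $\lambda>0$ let

$$f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2,\qquad S_\lambda(z)_j=\operatorname{sign}(z_j)\max\{|z_j|-\lambda,0\}.$$

The conjugate of $f$ is $f^*(z)=\frac12\|S_\lambda(z)\|^2$. Its gradient $S_\lambda$ is 1-Lipschitz, and $x=S_\lambda(z)$ is equivalent to $z\in\partial f(x)$.

We assume that $b\ne0$ lies in the range of $A$. Let $\hat x$ be the minimizer of $f$ subject to $Ax=b$. A feasible point $x$ equals $\hat x$ whenever $x=S_\lambda(A^\top y)$ for some $y$. Such a $y$ is called a dual solution.

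### 2.2. Bregman distance

The Bregman distance from $S_\lambda(z)$ to $\hat x$, taken with the subgradient $z$, is

$$F(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x).$$

The function $F$ is convex with 1-Lipschitz gradient. Its gradient is the primal error, and strong convexity of $f$ gives a lower bound:

$$e(z):=\nabla F(z)=S_\lambda(z)-\hat x,\qquad F(z)\ge\tfrac12\|e(z)\|^2. \tag{2.1}$$

We put $F_0=F(0)=f(\hat x)$. The residual of the $i$-th equation at $S_\lambda(z)$ is $\langle a_i,e(z)\rangle$.

## 3. Sparse sampling Kaczmarz–Motzkin method

### 3.1. Sampling rule

At iteration $k$, draw a uniformly random set of $\beta$ rows, and let $i_k$ be a sampled row with largest absolute residual. The case $\beta=m$ is the *greedy rule*. Put

$$\xi_k=\langle a_{i_k},e(z_k)\rangle,\qquad \bar\xi_k=\|Ae(z_k)\|_\infty,\qquad \kappa=m/\beta.$$

A most violated row is sampled with probability at least $1/\kappa$. Hence

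$$\mathbb E[\xi_k^2\mid z_k]\ge\bar\xi_k^2/\kappa. \tag{3.1}$$

### 3.2. Step sizes

The inexact step is $t_k=\xi_k$. The exact step is a minimizer of $t\mapsto F(z_k-ta_{i_k})$. Since $\nabla F$ is 1-Lipschitz, both satisfy

$$F(z_{k+1})\le F(z_k)-\tfrac12\xi_k^2. \tag{3.2}$$

Moreover, if $\xi_k\neq0$, the exact step has the sign of $\xi_k$ and is at least as long.

We also introduce the *capped step*. It is zero if $\xi_k=0$. Otherwise it is the longest $t_k$ between the inexact and the exact step for which

$$F(z_k-t_ka_{i_k})\le F(z_k)-\tfrac12t_k\xi_k. \tag{3.3}$$

The inexact step satisfies (3.3), so the capped step exists and satisfies (3.2). Testing (3.3) requires $b_{i_k}$ but not $\hat x$. If $F$ is a single quadratic along the exact step, then (3.3) holds with equality for that step, and the cap has no effect.

## 4. Proof of the upper bounds

We begin with the inexact and capped steps.

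**Theorem 4.1 (Inexact and capped steps).** *Let $\beta=m$, and use inexact or capped steps. For every $y\in\mathbb R^m$ and $k\ge1$,*

$$F(z_k)\le F(A^\top y)+\big(F_0^4\|y\|_1^2/k\big)^{1/5}.$$

*Remark.* If $y$ is a dual solution, then $F(A^\top y)=0$. The proof is the argument of [13, 14], applied with (3.3).

*Proof.* Put $\phi_j=F(z_j)-F(A^\top y)$, $B=\|y\|_1$ and $B_j=B+\sum_{i<j}|t_i|$. The sequence $\phi_j$ is nonincreasing, so we may assume that $\phi_k>0$ and $B>0$.

Let $j<k$. Convexity gives

$$\phi_j\le\langle e(z_j),z_j-A^\top y\rangle\le|\xi_j|B_j.$$

By (3.3),

$$\phi_{j+1}\le\phi_j\Big(1-\frac{|t_j|}{2B_j}\Big),\qquad B_{j+1}^{1/2}\le B_j^{1/2}\Big(1+\frac{|t_j|}{2B_j}\Big).$$

Thus $\phi_jB_j^{1/2}\le\phi_0B^{1/2}$, and therefore $|\xi_j|\ge\phi_j^3/(B\phi_0^2)$.

Now (3.2) gives $\phi_{j+1}\le\phi_j(1-c\phi_j^5)$ with $c=1/(2B^2\phi_0^4)$. Hence $\phi_{j+1}^{-5}\ge\phi_j^{-5}+5c$. Summing over $j<k$ and using $\phi_0\le F_0$ proves the claim. ∎

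The exact step need not satisfy (3.3). It still admits a bound that does not depend on the entries of $A$, on $b$, or on $\lambda$.

**Theorem 4.2 (Exact step).** *Let $0<\varepsilon\le\frac12$. Suppose that some run of (1.1) with inexact steps reaches $F\le\varepsilon F_0$ within $N$ iterations. Then SSKM with exact steps and any sample size $\beta$ satisfies*

$$\mathbb E F(z_k)\le2\varepsilon F_0\qquad\text{for all }k\ge\Big(10^8\,\frac m\beta\,\frac{n^2N^2}{\varepsilon^4}\Big)^{2^{\operatorname{rank}A}}.$$

*Proof.* Put $R=\sqrt{2F_0}$. Let $z^\circ=A^\top y$ be the point reached by the inexact run. By (3.2) and Cauchy–Schwarz, we can take $\|y\|_1\le B:=R\sqrt N$.

From $F(z^\circ)\le F_0/2$ we get $\langle z^\circ,\hat x\rangle\ge F_0/2\ge\lambda\|\hat x\|_1/2$. Therefore $\lambda\le2\|z^\circ\|_\infty\le2B$.

Along the exact run, $\|e(z_k)\|\le R$ and $\|\hat x\|\le R$. Hence

$$\|z_k\|\le Z:=2R+\lambda\sqrt n,\qquad |t_k|\le2Z,\qquad B+2Z\le9R\sqrt{nN}. \tag{4.1}$$

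*Splitting the row space.* Apply Gram–Schmidt with pivoting [19] to the rows. Start from $V_0=\{0\}$ and let $\delta_j=\max_i\operatorname{dist}(a_i,V_{j-1})$. Obtain $V_j$ by adjoining a row that attains this maximum, and let $\nu_j$ be the new orthonormal vector. With $n'=\operatorname{rank}A$,

$$1=\delta_1\ge\dots\ge\delta_{n'}>\delta_{n'+1}=0,\qquad |\langle a_i,\nu_j\rangle|\le\delta_j\quad\text{for all }i.$$

Write $e=e(z_k)$. Expanding the $j$-th pivot row in the vectors $\nu_h$ gives

$$\delta_j|\langle\nu_j,e\rangle|\le\bar\xi_k+\sum_{h<j}\delta_h|\langle\nu_h,e\rangle|.$$

By induction, $\delta_j|\langle\nu_j,e\rangle|\le2^{j-1}\bar\xi_k$. So the projection of $e$ onto $V_j$ has norm at most $2^j\bar\xi_k/\delta_j$.

The vector $z_k-z^\circ$ has norm at most $B+Z$. It is a combination of rows whose coefficients have $\ell_1$ norm at most $B+2Zk$. Its projection onto $V_j^\perp$ therefore has norm at most $\delta_{j+1}(B+2Zk)$. Consequently, for integers $0\le k<K$,

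$$F(z_k)-F(z^\circ)\le\langle e,z_k-z^\circ\rangle\le(B+2Z)\big(2^j\bar\xi_k/\delta_j+RK\delta_{j+1}\big).$$

By (3.1) and (3.2), $\sum_k\mathbb E\bar\xi_k^2\le\kappa R^2$. Thus some $k<K$ has $\mathbb E\bar\xi_k\le R\sqrt{\kappa/K}$. Since $F(z_k)$ is nonincreasing, (4.1) gives

$$\mathbb EF(z_K)\le\varepsilon F_0+18F_0\sqrt{nN}\Big(\frac{2^j}{\delta_j}\sqrt{\frac\kappa K}+K\delta_{j+1}\Big),\qquad 1\le j\le n'. \tag{4.2}$$

*Choosing the scale.* Let $\Gamma=36\sqrt{nN}/\varepsilon$. Put $K_0=1$ and $K_j=\lceil4^j\kappa\Gamma^2/\delta_j^2\rceil$ for $j\ge1$. Take the first $j\ge1$ with $K_j\delta_{j+1}\le1/\Gamma$. It exists because $\delta_{n'+1}=0$.

For this $j$ and $K=K_j$, the bracket in (4.2) is at most $2/\Gamma$. Hence $\mathbb EF(z_{K_j})\le2\varepsilon F_0$.

For $0\le i<j$ we have $1/\delta_{i+1}\le\Gamma K_i$, and so $K_{i+1}\le2\cdot4^{i+1}\kappa\Gamma^4K_i^2$. The numbers $U_i=32\cdot4^i\kappa\Gamma^4K_i$ therefore satisfy $U_{i+1}\le U_i^2$. It follows that $K_j\le(32\kappa\Gamma^4)^{2^{n'}}$. Finally, $32\cdot36^4<10^8$. ∎

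## 5. Proof of the lower bound

In the preceding proof, each new dimension may square the running time. We now show that this really happens.

**Theorem 5.1 (Lower bound).** *There is an absolute constant $C$ such that the following holds for every $\lambda>0$ and all large $n$. There is a consistent system with $n$ unknowns and $m=O(n^3)$ unit rows, whose solution $\hat x$ is 1-sparse with $\|\hat x\|=C\lambda$, such that under the greedy rule:*

1. *inexact steps give $x_2=\hat x$;*
2. *exact steps give $\|x_k-\hat x\|\ge\lambda$ for all $k\le2^{2^{L}}$, where $L=n-O(n^{3/4})$.*

*There is also a countable system of unit rows in $\ell^2$ for which (1) holds and the inequality in (2) holds for every $k$. Its exact-step sequence $(z_k)$ is bounded.*

*In the iterations covered by (2), the greedy row and the exact step are unique.*

*Remark.* These systems have a dual solution with $\|y\|_1\le2\|\hat x\|$. By Theorem 4.1, capped steps therefore reach any fixed relative accuracy in a number of iterations independent of $n$. There is no conflict with the linear rates of [5, 8], because the relevant singular values are extremely small.

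The mechanism is as follows. The function $F$ is flat in the off-support coordinates while they stay in $[-\lambda,\lambda]$. We make the exact steps run around the edge of a square in this flat region, overshooting slightly at every corner. The overshoot creates a residual of size about $\rho$, which attracts the greedy rule. Each step has length about 2 but lowers $F$ by little more than $\rho^2$.

Meanwhile a small drift in the rows moves the error into a fresh coordinate. The rows that produced the drift see this error only weakly. The next square can then use an overshoot of about $\rho^2$, which squares the running time.

Scaling $\lambda$ and $b$ by a common factor scales all iterates by that factor, so we take $\lambda=\frac12$. We build the system in $\ell^2$ and truncate it at the end.

### 5.1. Coordinates and parameters

We use three disjoint groups of coordinates.

- There are single coordinates with unit vectors $u_0,u_1,u_2,\dots$. The solution will be $\hat x=\mu u_0$.
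- There is one block of 100 coordinates, with normalized indicator vector $w$.
- There are six copies $X_0,X_1,X_2,Y_0,Y_1,Y_2$ of $\mathbb N$. List the four-element subsets of $\mathbb N$ as $I_1,I_2,\dots$ in order of their largest element. Let $p_r$ and $q_r$ be the normalized indicators of $I_r$ in $X_{r\bmod3}$ and $Y_{r\bmod3}$, respectively.

Soft thresholding acts on multiples of $u_l$ with threshold $\frac12$, on multiples of $w$ with threshold $5$, and on multiples of $p_r$ or $q_r$ with threshold $1$.

All $p$'s are orthogonal to all $q$'s. For $r\ne r'$,

$$0\le\langle p_r,p_{r'}\rangle=\langle q_r,q_{r'}\rangle\le\tfrac34, \tag{5.1}$$

and these products vanish unless $r\equiv r'\pmod3$. Also $\max I_r=O(r^{1/4})$.

The trajectory consists of *legs* $r=1,2,\dots$, grouped into *stages* $l=1,2,\dots$. Stage $l$ has $M_l+1$ legs, and each of them has $T_l$ steps. We set

$$M_l=1000\,l^2,\quad \theta_l=\frac{\pi}{2M_l},\quad T_l=10^{12}(l+2)^42^{2^l},\quad \rho_l=\frac{100}{T_{l-1}},\quad \eta_l=\frac{\theta_l^2}{T_l}.$$

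The formula for $T_l$ is also used for $l=0$. The sequences $\theta_l,\rho_l,\eta_l$ decrease, and $T_l$ is divisible by 4.

Within stage $l$ we omit the subscript $l$. Using $\theta_l^2\ge2\cdot10^{-6}l^{-4}$ and $l(l+2)\le(l+1)^2$, one checks that

$$\theta\le\frac1{500},\qquad \frac1T\le\frac\rho{100},\qquad \rho\le\frac{\theta^2}{100},\qquad \rho^2\le\frac\eta{100},\qquad \eta\le\frac{\rho}{1000}. \tag{5.2}$$

### 5.2. The path of the error

Put $v_0=u_1$. If $r$ is the first leg of stage $l$, let $v_r=(1-\theta^2)v_{r-1}$. For the other legs of the stage, obtain $v_r$ by rotating $(1-\theta^2)v_{r-1}$ through the angle $\theta$ from $u_l$ towards $u_{l+1}$.

Stage $l$ thus starts on the positive $u_l$ axis and ends on the positive $u_{l+1}$ axis. Moreover,

$$1\ge\|v_r\|\ge1-\sum_l(M_l+1)\theta_l^2\ge0.99,\qquad\|v_r-v_{r-1}\|\le2\theta.$$

Let $v_r(s)=(1-s)v_{r-1}+sv_r$ for $0\le s\le1$. The function $-\langle v_r(s),v_r-v_{r-1}\rangle$ is affine in $s$. With $c=1-\theta^2$ and rotation angle $\varphi\in\{0,\theta\}$, its endpoint values are

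$$\|v_{r-1}\|^2(1-c\cos\varphi)\qquad\text{and}\qquad\|v_{r-1}\|^2c(\cos\varphi-c).$$

Since $1-\theta^2/2\le\cos\varphi\le1$, we obtain

$$0.48\,\theta^2\le-\langle v_r(s),v_r-v_{r-1}\rangle\le1.5\,\theta^2. \tag{5.3}$$

In particular, $\|v_r(s)\|\ge\|v_r\|\ge0.99$.

To realize this path by thresholding, put $y_0=\frac32u_1$, and put $y_r=v_r+\frac12(u_l+u_{l+1})$ for legs $r$ of stage $l$. Let $y_r(s)=(1-s)y_{r-1}+sy_r$. Then

$$S_\lambda(y_r(s))=v_r(s),\qquad \langle v_r(s),y_r-y_{r-1}\rangle=\langle v_r(s),v_r-v_{r-1}\rangle,\qquad\|y_r-y_{r-1}\|\le1.$$

Indeed, the offset $y_r-v_r$ changes only in the first leg of a stage. During that leg $v_r(s)$ is parallel to $u_l$, and the offset changes only in neighbouring coordinates, which stay in $[0,\frac12]$.

Finally, put $\omega_0=0$, and define

$$\omega_r=(\sqrt6-1)\rho+\frac1{2T}\le1.46\rho,\qquad d_r=y_r-y_{r-1}-(1+\omega_r)p_{r+1}-q_{r+1}.$$

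The vector $d_r$ is the total drift during leg $r$. It moves the error along its path and prepares the square of the next leg. We have $\|d_r\|\le2$.

### 5.3. The steps of one leg

Fix a leg $r$, and define

$$\omega(s)=\max\{s(1+\omega_r)-1,0\},\qquad H(s)=-\langle v_r(s),v_r-v_{r-1}\rangle-(1+\omega_r)\omega(s).$$

By (5.2) and (5.3), $0.4\theta^2\le H(s)\le1.5\theta^2$ on $[0,1]$.

**Lemma 5.2.** *Let $P_0=\omega_{r-1}$ and $Q_0=0$. There are numbers $P_j\in[2\rho,2.02\rho]$ and $Q_j\in[0,\eta]$, $1\le j\le T$, with the following property. If*

$$t_j=2+P_{j-1}+Q_j,\qquad\Lambda=\sum_{j=1}^Tt_j,\qquad s_j=\frac{t_1+\dots+t_j}\Lambda,$$

*then*

$$P_j=Q_{j-1}+\rho t_j,\qquad Q_j+\rho P_j=H(s_j)/\Lambda. \tag{5.4}$$

*Moreover, $2\le t_j\le2.01$ for all $j$, and $P_j\le2\rho+2\eta$ for $j\ge2$.*

*Proof.* On the box $([2\rho,3\rho]\times[0,\eta])^T$ we have $2\le t_j\le2.01$. Consider the continuous map

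$$(P_j,Q_j)_j\longmapsto\big(Q_{j-1}+\rho t_j,\ H(s_j)/\Lambda-\rho P_j\big)_j.$$

By (5.2), its first components lie in $[2\rho,2.02\rho]$. Its second components lie between $0.4\eta/2.01-3\rho^2>0$ and $0.75\eta$. Brouwer's theorem gives a fixed point, which solves (5.4).

For $j\ge2$ we then have $P_j-2\rho=Q_{j-1}+\rho(P_{j-1}+Q_j)\le\eta+3\rho^2\le2\eta$. ∎

Let $p^0,p^1,p^2,p^3$ denote $p_r,q_r,-p_r,-q_r$, and extend this sequence with period 4. Put $o=(\mu+\frac12)u_0+5w$, so that $S_\lambda(o)=\hat x$. With $s_0=0$, define for $0\le j\le T$

$$z_{r,j}=o+y_r(s_j)-(1+P_j)p^j-(1+Q_j)p^{j+1}-s_j\big((1+\omega_r)p_{r+1}+q_{r+1}\big).$$

The error at this point is

$$e(z_{r,j})=v_r(s_j)-P_jp^j-Q_jp^{j+1}-\omega(s_j)p_{r+1}. \tag{5.5}$$

Define

$$g_{r,j}=p^{j-1}-\rho p^j+d_r/\Lambda.$$

These are only four distinct vectors, since they have period 4 in $j$. Using $p^{j+1}=-p^{j-1}$ and (5.4), we find for $1\le j\le T$ that

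$$z_{r,j}-z_{r,j-1}=t_jg_{r,j},\qquad\langle g_{r,j},e(z_{r,j})\rangle=Q_j+\rho P_j-H(s_j)/\Lambda=0. \tag{5.6}$$

The points $z_{r,0}$ serve only as reference points. The trajectory passes directly from $z_{r,T}$ to $z_{r+1,1}$, along

$$h_{r+1}:=z_{r+1,1}-z_{r,T}=t_1'g_{r+1,1}+(1+P_T)p_r+(1+Q_T)q_r. \tag{5.7}$$

Here $t_1'$ is the first step length of leg $r+1$. Both $g_{r+1,1}$ and $e(z_{r+1,1})$ are orthogonal to $p_r$ and $q_r$. Hence $\langle h_{r+1},e(z_{r+1,1})\rangle=0$.

Each of these moves therefore ends at a minimizer of $F$ on its line. The minimizer is unique. Indeed, at $z_{r,j}$ the coordinates of $p^j$ are strictly beyond the threshold, and the incoming direction is nonzero in those coordinates.

### 5.4. The greedy rule follows the legs

A bar over a vector denotes normalization. We call the vectors $\bar g_{r,j}$ with $r\ge1$, and $\bar h_r$ with $r\ge2$, the *leg rows*.

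**Lemma 5.3.** *Let $1\le j\le T$. At $z_{r,j}$, the unique leg row with largest absolute residual is $\bar g_{r,j+1}$ if $j<T$, and $\bar h_{r+1}$ if $j=T$. This residual exceeds $1.9\rho$ in absolute value.*

*Proof.* Write $e=e(z_{r,j})$, $v=v_r(s_j)$ and $\omega=\omega(s_j)$. Put $e^\circ=-2\rho p^j-\omega p_{r+1}$. By (5.5) and Lemma 5.2,

$$\|e^\circ\|\le2.5\rho,\qquad\|e-v-e^\circ\|\le\begin{cases}0.021\rho&\text{for all }j,\\3\eta&\text{for }j\ge2.\end{cases} \tag{5.8}$$

*Step 1: approximating the rows.* Assign to each leg row a *main part*. For $\bar g_{r',i}$ it is the leading term $\pm p_{r'}$ or $\pm q_{r'}$ of $g_{r',i}$. For $\bar h_{r'+1}$ it is

$$m_{r'}=(p_{r'}+q_{r'}+2p_{r'+1})/\sqrt6.$$

Suppose that leg $r'$ lies in stage $l'$. Then $g_{r',i}$ is within $1.01\rho_{l'}$ of its leading term. By (5.7), $h_{r'+1}$ is within $6\rho_{l'}$ of $\sqrt6\,m_{r'}$. Since $\|\bar x-\bar y\|\le2\|x-y\|/\|y\|$, both normalized rows are within $5\rho_{l'}<10^{-3}$ of their main parts.

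The components of $\bar g_{r',i}$ and $\bar h_{r'}$ in the span of the $u$'s have the form

$$\gamma\,(y_{r'}-y_{r'-1}),\qquad0<\gamma\le\frac1{2T_{l'}}. \tag{5.9}$$

If $l'\le l-2$, this vector is orthogonal to $v\in\operatorname{span}(u_l,u_{l+1})$. Otherwise its norm is at most $1/T_{l-1}=\rho/100$. Together with (5.8), this shows that every leg row $a$ with main part $m$ satisfies

$$|\langle a,e\rangle-\langle m,e^\circ\rangle|\le0.04\rho. \tag{5.10}$$

*Step 2: reduction to two rows.* By (5.1) and $\omega\le1.46\rho$, we have the following values and bounds.

| Row | Absolute value of $\langle m,e^\circ\rangle$ |
|---|---|
| $\bar g_{r,j+1}$ and $\bar g_{r,j+3}$ | $2\rho$ |
| every other $\bar g_{r',i}$ | at most $1.5\rho$ |
| $\bar h_{r+1}$ | at most $(2\rho+2\omega)/\sqrt6$, with equality if $j=T$ |
| $\bar h_{r'+1}$ with $r'\equiv r\pmod 3$, $r'\ne r$ | at most $\frac34(2\rho+2\omega)/\sqrt6<1.51\rho$ |
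| $\bar h_{r'+1}$ with $r'\equiv r-1\pmod 3$ | at most $4\rho/\sqrt6<1.64\rho$ |
| $\bar h_{r'+1}$ with $r'\equiv r+1\pmod 3$ | at most $\omega/\sqrt6<0.6\rho$ |

By (5.10), the row $\bar g_{r,j+1}$ has absolute residual at least $1.96\rho$. It beats every leg row except possibly $\bar g_{r,j+3}$ and $\bar h_{r+1}$.

The vectors $g_{r,j+1}$ and $g_{r,j+3}$ have the same norm, and

$$\begin{aligned}-\langle g_{r,j+1},e\rangle&=(P_j-\rho Q_j)+H(s_j)/\Lambda,\\-\langle g_{r,j+3},e\rangle&=-(P_j-\rho Q_j)+H(s_j)/\Lambda.\end{aligned} \tag{5.11}$$

Both $P_j-\rho Q_j$ and $H(s_j)/\Lambda$ are positive. So $\bar g_{r,j+1}$ beats $\bar g_{r,j+3}$.

*Step 3: the time of the switch.* If $j=1$, then $\omega=0$, and $\bar h_{r+1}$ loses by (5.10). Let $j\ge2$.

By Lemma 5.2, the first expression in (5.11) lies in $[2\rho,2\rho+3\eta]$. Also $1\le\|g_{r,j+1}\|\le1+\rho^2$. Hence

$$\big|\,|\langle\bar g_{r,j+1},e\rangle|-2\rho\,\big|\le3\eta. \tag{5.12}$$

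Next we claim that $|\langle y_{r+1}-y_r,v\rangle|\le3\theta$. The term $v_{r+1}-v_r$ contributes at most $2\theta$. A further term $\frac12(u_{l+2}-u_l)$ occurs only when $r$ is the last leg of its stage, and in that case $0\le\langle u_l,v\rangle\le\theta$. This proves the claim.

Combining it with (5.8), (5.9) and $\|\bar h_{r+1}-m_r\|\le5\rho$ gives

$$|\langle\bar h_{r+1},e\rangle-\langle m_r,e^\circ\rangle|\le\frac{2\theta}T+3\eta+12.5\rho^2\le\frac{2\theta}T+4\eta. \tag{5.13}$$

The errors in (5.12) and (5.13) add up to $(2\theta+7\theta^2)/T<0.005/T$.

If $j=T$, then $\omega=\omega_r$, and

$$|\langle m_r,e^\circ\rangle|=2\rho+\frac1{\sqrt6\,T}.$$

So $\bar h_{r+1}$ wins.

If $j<T$, then $1-s_j\ge0.99/T$. Hence $\omega\le(\sqrt6-1)\rho-0.49/T$, and

$$|\langle m_r,e^\circ\rangle|\le2\rho-0.3/T.$$

So $\bar g_{r,j+1}$ wins. ∎

### 5.5. The first two iterations

Now we finish the proof of Theorem 5.1. We add three rows that send the exact run into the first leg and the inexact run to the solution.

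*Proof of Theorem 5.1.* Let $\sigma$ be a large parameter. Asymptotic notation refers to $\sigma\to\infty$ until $\sigma$ is fixed below. Put

$$\alpha=\frac{4u_0+3w}5,\qquad\nu=\frac{-3u_0+4w}5,\qquad\mu=25\sigma+\frac{37}6+\frac1{6\sigma}.$$

The vectors $\alpha,\nu$ are orthonormal. The leg rows do not depend on $\sigma$. Define

$$z_1=z_{1,0}+15\sigma\nu=\Big(16\sigma+\frac{20}3+\frac1{6\sigma}\Big)u_0+(12\sigma+5)w+\frac32u_1-p_1-q_1.$$

Then $e(z_1)=15\sigma\nu+u_1$, and direct calculation gives $\langle z_1,e(z_1)\rangle=0$.

Let $a=\bar z_1$, so that $a\to\alpha$. An exact step from $0$ along $a$ ends at $z_1$, uniquely because the coordinate $u_0$ is beyond the threshold there. An inexact step ends at

$$\tilde z_1=\langle a,\hat x\rangle a=\langle a,S_\lambda(z_1)\rangle a=z_1-\chi a,$$

where

$$\chi=\langle a,z_1-S_\lambda(z_1)\rangle\to\big\langle\alpha,\tfrac12u_0+5w\big\rangle=3.4.$$

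Consequently,

$$e(\tilde z_1)=e(z_1)-3.4\,\alpha+o(1). \tag{5.14}$$

Define

$$c=\frac{e(\tilde z_1)}{\|e(\tilde z_1)\|},\qquad h_1=z_{1,1}-z_1=-15\sigma\nu+t_1g_{1,1},$$

where $t_1$ belongs to leg 1. Then $c\to\nu$ and $\bar h_1\to-\nu$.

The system consists of the leg rows and the three rows $a,c,\bar h_1$. Its right-hand side consists of their inner products with $\hat x=\mu u_0$.

*The first iteration.* At $z_0=0$, the row $a$ has absolute residual $(0.8+o(1))\mu$. The rows $c$ and $\bar h_1$ have absolute residual $(0.6+o(1))\mu$, and the leg rows have residual zero. Both runs therefore choose $a$.

*The inexact run.* At $\tilde z_1$, the row $c$ is parallel to the error, so it has the largest absolute residual. The next point is

$$\tilde z_2=\tilde z_1-e(\tilde z_1)=\big(\tilde z_1-S_\lambda(\tilde z_1)\big)+\hat x.$$

The bracket has entries in $[-\frac12,\frac12]$, and its $u_0$ entry is $\frac12$. Hence $S_\lambda(\tilde z_2)=\hat x$.

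Since $\tilde z_2$ is a combination of rows, $\hat x$ is indeed the constrained minimizer of $f$. The two coefficients have $\ell_1$ norm $(1.4+o(1))\mu$, which justifies the remark after the theorem. This proves (1).

*The exact run.* At $z_1$, the unit row with largest absolute residual is the one whose line is closest to $e(z_1)$. For $h_1$, the distance is at most

$$\|e(z_1)+h_1\|=\|u_1+t_1g_{1,1}\|\le3.1.$$

For $c$, the distance tends to $3.4$, by (5.14) and $c\to\nu\perp\alpha$. Every other row has absolute residual at most 1, while $\|e(z_1)\|\to\infty$. Thus $\bar h_1$ is chosen. By (5.5) and (5.6), $h_1\perp e(z_{1,1})$, so the exact step ends at $z_{1,1}$. It is unique for the reason given in Section 5.3.

From then on, the errors (5.5) are orthogonal to $u_0$ and $w$. The components of $a,c,\bar h_1$ orthogonal to these two vectors have norm $O(1/\sigma)$, and they involve no $u_l$ with $l\ge3$. The residuals of these three rows are therefore $O(1/\sigma)$ in stages 1 and 2, and $O(\rho_l/\sigma)$ in every stage $l\ge3$.

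Fix $\sigma$ so large that all the preceding comparisons hold and these residuals are below $\rho_l$ in every stage. This is an absolute constant, and we put $C=2\mu$.

By Lemma 5.3, (5.6) and (5.7), the exact run is

$$0,\ z_1,\ z_{1,1},\dots,z_{1,T_1},\ z_{2,1},\dots$$

These points are bounded in $\ell^2$. At each of them the error has norm at least $0.99>\lambda$. This proves the assertion in $\ell^2$.

*Truncation.* Keep $a$, $c$, and the rows $\bar h_r,\bar g_{r,j}$ for legs $r$ in the first $L$ stages. There are $O(L^3)$ such legs, so there are $O(L^3)$ rows.

These rows involve $u_0,\dots,u_{L+1}$, the block $w$, and $O(L^{3/4})$ coordinates from the sets $X_i,Y_i$. The number of unknowns is thus $L+O(L^{3/4})$.

Deleting the other rows does not change the inexact run. It does not change the exact run before the end of stage $L$, which comes after more than $T_L\ge2^{2^L}$ iterations. Given $n$, take the largest $L$ that fits and add zero columns. Then $L=n-O(n^{3/4})$. ∎

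### 5.6. Consequences

The upper and lower bounds together determine the worst-case cost of the exact step.

**Corollary 5.4 (Sharp exponent).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $N\ge2$ and $0<\varepsilon<\varepsilon_0$. Consider all systems with $n$ unknowns, and all $\lambda>0$, for which the greedy inexact method reaches $F\le\varepsilon F_0$ within $N$ iterations. Let $W(n)$ be the largest number of greedy exact iterations needed to reach $F\le2\varepsilon F_0$ on such a problem. Then*

$$n-O(n^{3/4})\le\log_2\log_2W(n)\le n+O(\log\log n).$$

*Proof.* The upper bound is Theorem 4.2. In Theorem 5.1 we have $F_0=(C+C^2/2)\lambda^2$, and (2.1) gives $F(z_k)\ge\lambda^2/2$ throughout the stated range. Take $\varepsilon_0=1/(4C+2C^2)$. ∎

The lower bound also applies to partial sampling, including the choice $\beta=m/2$ used in [8].

**Corollary 5.5 (Partial sampling).** *Take the system of Theorem 5.1, with $m_0=O(n^3)$ rows, and repeat every row $J$ times, so that $m=Jm_0$. Let $2\le K\le2^{2^L}$ and $0<\zeta<1$, and suppose that*

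$$m_0\log(K/\zeta)\le\beta\le m.$$

*Then each of the following events has probability at least $1-\zeta$: inexact SSKM gives $x_2=\hat x$; exact SSKM gives $\|x_k-\hat x\|\ge\lambda$ for all $k\le K$.*

*For $\beta=m/2$, any even $J\ge2\log(K/\zeta)$ suffices.*

*Proof.* A sample misses all copies of a given row with probability at most $(1-1/m_0)^\beta\le\zeta/K$. By a union bound, each run agrees with the corresponding greedy run for $K$ iterations with probability at least $1-\zeta$. ∎

For example, with $\beta=m/2$ and fixed $\zeta$, a system with $O(n^4)$ rows already forces $2^n$ iterations.

Finally, consider a differentiable convex function $E$ on a Hilbert space, and a symmetric dictionary $\mathcal D$ of unit vectors with dense span. The gradient $E$-greedy algorithm of [14], with weakness parameter 1, starts at $G_0=0$. It selects $g\in\mathcal D$ maximizing $\langle-\nabla E(G_k),g\rangle$, and then minimizes $E$ along $g$.

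**Corollary 5.6 (Greedy expansions with exact line search).** *There are a separable Hilbert space, a dictionary, and a convex function $E$ with Lipschitz gradient and bounded sublevel sets for which this algorithm satisfies $\inf_kE(G_k)>\min E$. A minimizer can be taken in the span of two dictionary elements.*

*Proof.* Use the closed span of the rows of the $\ell^2$ system, and let $\mathcal D$ consist of the rows and their negatives. Choose $R$ larger than $\|\tilde z_2\|$ and $\sup_k\|z_k\|$, and put

$$E(z)=F(z)+\tfrac12\max\{\|z\|-R,0\}^2.$$

This function is convex and coercive, and its gradient is 2-Lipschitz. We have $E\ge F$, with equality near every $z_k$. The selected directions and the line minimizers are therefore unchanged, so $G_k=z_k$. Now $E(z_k)\ge0.49$, whereas $E(\tilde z_2)=0$. ∎

*Remark.* Theorem 5.2 in the arXiv version of [14] asserts convergence under hypotheses that this example satisfies. Its proof reuses an argument in which the same coefficients control both the decrease of $E$ and the $\ell_1$ size of the expansion. With exact line search, the decrease is estimated using shorter auxiliary coefficients, while the expansion contains the actual ones. Our example does not affect the results of [14] for prescribed steps.

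## 6. Conclusion

On noiseless problems, replacing the inexact step of greedy SSKM by the exact step can increase the iteration count from two to $2^{2^{(1+o(1))n}}$, and this is the worst case. The cause is a long sequence of steps whose decrease is tiny compared with their length times their residual. The cap (3.3) excludes such steps. It leaves the exact step unchanged whenever the dual objective is quadratic along it.

The examples are worst-case constructions in exact arithmetic, with very small matrix entries and a large constant $C$. They do not contradict the good performance of exact steps in experiments. Theorem 4.2 holds for every sample size, but we have not proved a matching lower bound for small samples such as $\beta=1$.
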